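\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cb}{\mathrm{cb}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}

\title{Extremal Functions for Compressions of the Shift\\ on Subdomains of the Disk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_\Theta$ be the compressed shift associated with a finite Blaschke product $\Theta$ of degree $n\ge2$. Over the unit ball of $H^\infty(\D)$, the norm $\|f(S_\Theta)\|$ is maximized by every Blaschke product of degree less than $n$. We replace $\D$ by any smaller Jordan domain containing the zeros of $\Theta$, for example the interior of the numerical range of $S_\Theta$. We show that the maximizer is then unique up to a unimodular factor, that every local maximum is global, and that two known necessary conditions for extremality are together sufficient. Moreover, the scalar and complete spectral constants coincide, and an optimal similarity can be written down from the extremal vector. For a Hilbert space contraction $T$ with defect indices at most $d$ and with $T^k,T^{*k}\to0$ strongly, we show that $d\times d$ matrix polynomials determine the complete spectral constant of every subset of the closed disk.
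\end{abstract}

\section{Introduction}

\subsection{Motivation}

Von Neumann's inequality bounds a function of a contraction by its supremum over the unit disk $\D$. If the supremum is taken over a smaller set, a constant has to be inserted. For a matrix $A$ with spectrum in a bounded simply connected domain $\Omega$, the best constant is
\[
\psi_\Omega(A):=\max\{\|f(A)\| : f\in H_1^\infty(\Omega)\},
\]
where $H_1^\infty(\Omega)$ is the closed unit ball of $H^\infty(\Omega)$. A maximizer $f$ is called \emph{extremal} for $(A,\Omega)$, and a nonzero vector at which $f(A)$ attains its norm is then an \emph{extremal vector}. Allowing matrix-valued functions of all sizes, we obtain the \emph{complete} constant $\psi^{\cb}_\Omega(A)\ge\psi_\Omega(A)$. Let $\phi$ map $\Omega$ conformally onto $\D$. By Paulsen's theorem \cite{Pau02}, $\psi_\Omega^{\cb}(A)$ is the least condition number $\kappa(X)=\|X\|\|X^{-1}\|$ for which $X\phi(A)X^{-1}$ is a contraction.

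Crouzeix \cite{Cr04} conjectured that $\psi_\Omega(A)\le2$ whenever $\Omega$ contains the numerical range $W(A)$. This is now a theorem; see Lorist and Schwenninger \cite{LS}. The same bound for $\psi_\Omega^{\cb}$ is obtained in \cite{ACV,Looi} for $3\times3$ matrices and in the preprint \cite{OAI} in general. These results do not determine the constants or the extremal functions of an individual matrix. Finding them means maximizing a convex function over a convex set, and little can be expected in general.

For an $n\times n$ matrix, each extremal function has the form $B\circ\phi$, where $B$ is a Blaschke product of degree less than $n$ \cite{Cr04}. Li \cite{Li} proved that $B$ is essentially unique for a Jordan block on its numerical range, and found a $3\times3$ matrix for which it is not. The constants $\psi_\Omega$ and $\psi_\Omega^{\cb}$ agree for $2\times2$ matrices \cite{Hol,Pau87}, but can differ for $3\times3$ matrices \cite{CGH}. For operators, the first can be finite while the second is infinite \cite{Pis}.

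Bickel, Gorkin, Greenbaum, Ransford, Schwenninger and Wegert \cite{BGGRSW} found two necessary conditions for extremality: a family of orthogonality relations, which extends one from \cite{CGL}, and the existence of a positive representing measure. Their main examples are the \emph{compressions of the shift}
\[
S_\Theta v=P_\Theta(zv),\qquad v\in K_\Theta:=H^2\ominus\Theta H^2,
\]
where $\Theta$ is a finite Blaschke product and $P_\Theta$ is the orthogonal projection onto $K_\Theta$. Up to unitary equivalence, these are exactly the matrix contractions $A$ with spectrum in $\D$ whose \emph{defect}, the rank of $I-A^*A$, equals one \cite{SFBK}. The extremal problem for $S_\Theta$ is examined in \cite{BGGRSW} only for $\Omega=\D$. There it is as degenerate as possible: by a result of Garcia and Ross \cite{GR}, all Blaschke products of degree less than $\deg\Theta$ are extremal. However, the domain relevant to Crouzeix's inequality is strictly smaller than $\D$. This suggests the following.

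\begin{question}\label{q:main}
Let $\Omega$ be a proper subdomain of $\D$ containing the zeros of $\Theta$. How many extremal functions does $(S_\Theta,\Omega)$ have? How can they be recognized? Can matrix-valued functions do better?
\end{question}

\subsection{Main Results}

We answer Question~\ref{q:main} under the following hypothesis.
\begin{quote}
(H)\quad $\Theta$ is a finite Blaschke product of degree $n\ge2$, and $\Omega\subsetneq\D$ is a Jordan domain containing the zeros of $\Theta$.
\end{quote}
The boundary of $\Omega$ need not be smooth, and it may touch the unit circle $\T$.

After some preparation in Section~\ref{sec:res}, we show in Section~\ref{sec:ext} that the degeneracy on $\D$ disappears completely. Theorem~\ref{T:unique} states that, under (H), the extremal function and the extremal vector are unique up to scalar factors, and
\[
\psi^{\cb}_\Omega(S_\Theta)=\psi_\Omega(S_\Theta)>1 .
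\]
Theorem~\ref{T:char} shows that the two necessary conditions of \cite{BGGRSW}, imposed at every vector where the norm is attained, are sufficient, and that every local maximum is global. Theorem~\ref{T:iter} gives an iteration that always converges to the maximum. In Corollary~\ref{C:W} we take $\Omega=W(S_\Theta)^\circ$, which answers \cite[Question~1.3]{BGGRSW} affirmatively for compressed shifts. Both uniqueness and sufficiency fail for contractions of defect two (Example~\ref{E:two}).

The proofs rest on one observation. If the extremal vector $x$ is viewed as a function, then its representing measure on $\partial\Omega$ sweeps out to the measure $|x|^2\,dm$ on $\T$. This allows us to use $x$ in the way that a positive eigenvector is used in the Schur test. The other ingredients are classical: Pick interpolation, the duality theory of linear extremal problems \cite[Chapter~IV]{Gar}, and the conjugation on $K_\Theta$ \cite{GP06}.

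In Section~\ref{sec:sim} we turn to similarities. Theorem~\ref{T:sim} gives an optimal one under (H); it carries $\phi(S_\Theta)$ to another compressed shift. Theorem~\ref{T:eta} computes the minimal eigenvector condition number of $S_\Theta$ when the zeros are distinct, as asked in \cite[Question~1.1]{BGGRSW}.

Section~\ref{sec:gen} treats other contractions. If $T^k$ and $T^{*k}$ tend to zero strongly and both defects of $T$ are at most $d$, then Theorem~\ref{T:defect} shows that the complete constant of any subset of $\overline\D$ is already reached by $d\times d$ matrix polynomials. In particular, the scalar and complete constants of $S_\Theta$ agree for every nonconstant inner function $\Theta$. Finally, Theorem~\ref{T:worst} shows that under (H) the matrix $S_\Theta$ is, up to direct sums, the unique worst case among matrix contractions annihilated by $\Theta$.

We determine the degree of the extremal function only in symmetric cases (Corollary~\ref{C:sym}), and we leave the following open.

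\begin{question}
Does the extremal function for $(S_\Theta,W(S_\Theta)^\circ)$ always have the maximal degree $n-1$?
\end{question}

\section{Norms via Residues}\label{sec:res}

Let $\Theta$ be a finite Blaschke product with zeros $z_1,\dots,z_n$, repeated according to multiplicity, and let $m$ be normalized arc length on $\T$. For functions $g,h$ holomorphic near the zeros, we write $g\equiv h$ if $(g-h)/\Theta$ is holomorphic there. We have
\[
K_\Theta=\Bigl\{\frac{q(z)}{\prod_j(1-\bar z_jz)} : q\in\C[z],\ \deg q\le n-1\Bigr\},
\]
and $g(S_\Theta)v$ is the unique element of $K_\Theta$ congruent to $gv$.

The formula $\tilde v=\Theta\,\bar\zeta\,\bar v$ on $\T$ defines an isometric, conjugate-linear involution of $K_\Theta$. Up to a fixed unimodular factor, it replaces the numerator $q$ by $z^{n-1}\overline{q(1/\bar z)}$. Let $\R(g)$ denote the sum of the residues of $g/\Theta$ at the zeros of $\Theta$. This depends only on the congruence class of $g$. For $v,w\in K_\Theta$, the residue theorem gives $\langle v,\tilde w\rangle=\int_\T vw\bar\Theta\zeta\,dm=\R(vw)$. Hence
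\begin{equation}\label{E:pair}
\langle g(S_\Theta)v,\tilde w\rangle=\R(gvw)
\end{equation}
for every $g$ holomorphic near the zeros.

We use two classical facts about Pick interpolation with multiplicities; see \cite{Sar} and \cite[Chapters~I and~IV]{Gar}.
\begin{itemize}
\item[(P1)] The least $H^\infty(\D)$ norm of a function congruent to $g$ is $\|g(S_\Theta)\|$. Moreover, $g\equiv\|g(S_\Theta)\|\,C$ for some Blaschke product $C$ of degree at most $n-1$.
\item[(P2)] A Blaschke product of degree at most $n-1$ is the only function of $H_1^\infty(\D)$ in its congruence class.
\end{itemize}
Unimodular constants count as Blaschke products of degree zero.

Say that a unit vector $x\in K_\Theta$ is \emph{adapted} to $g$ if $x$ has no zeros in $\D$ and
\[
g(S_\Theta)x=\lambda\tilde x,\qquad\text{where }\lambda=\|g(S_\Theta)\| .
\]
In that case $g(S_\Theta)$ attains its norm at $x$, so $g(S_\Theta)^*\tilde x=\lambda x$. Also $\R(gx^2)=\lambda$ by \eqref{E:pair}.

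\begin{lemma}\label{L:adapted}
Every function $g$ holomorphic near the zeros of $\Theta$ has an adapted vector.
\end{lemma}

\begin{proof}
Take $C$ as in (P1), with zeros $a_1,\dots,a_J$, and put
\[
v(z)=\frac{(1+z)^{n-1-J}\prod_{i=1}^J(1-\bar a_iz)}{\prod_{j=1}^n(1-\bar z_jz)}\in K_\Theta .
\]
Reversing the numerator shows that $\tilde v=\gamma Cv$ with $|\gamma|=1$. Choose $\beta$ with $\beta^2=\gamma$ and let $x=\beta v/\|v\|$. Then $Cx=\tilde x\in K_\Theta$, so $g(S_\Theta)x=\lambda C(S_\Theta)x=\lambda\tilde x$.
\end{proof}

Now assume (H). The conformal map $\phi:\Omega\to\D$ extends to a homeomorphism of the closures. Write $\A(\Omega)=H^\infty(\Omega)\cap C(\overline\Omega)$, and let $\B\subset\A(\Omega)$ be the set of all functions $B\circ\phi$, where $B$ is a Blaschke product of degree at most $n-1$. Let $\Theta_\Omega$ be a Blaschke product with zeros $\phi(z_1),\dots,\phi(z_n)$. Applying (P1) and (P2) to $\Theta_\Omega$, we obtain:
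\begin{itemize}
\item[(P3)] Each $g\in H_1^\infty(\Omega)$ is congruent to $cb$ for some $b\in\B$ and $0\le c\le1$. Each $b\in\B$ is the only function of $H^\infty_1(\Omega)$ in its congruence class.
\end{itemize}

\section{Uniqueness and Characterization of Extremal Functions}\label{sec:ext}

\subsection{Uniqueness}

For $u\in C(\T)$, let $\hat u$ denote its continuous harmonic extension to $\overline\D$.

\begin{theorem}\label{T:unique}
Assume {\rm(H)}. Let $f$ be extremal for $(S_\Theta,\Omega)$, and let $x$ be an associated extremal unit vector.
\begin{enumerate}
\item[(a)] Every extremal function is a unimodular multiple of $f$, and every extremal vector is a multiple of $x$.
\item[(b)] The function $x$ has no zeros in $\overline\D$. The probability measure $\mu$ on $\partial\Omega$ that represents $g\mapsto\langle g(S_\Theta)x,x\rangle$ on $\A(\Omega)$ satisfies
\begin{equation}\label{E:sweep}
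\int_{\partial\Omega}\hat u\,d\mu=\int_\T u\,|x|^2\,dm\qquad\text{for all }u\in C(\T).
\end{equation}
\item[(c)] We have $\psi_\Omega^{\cb}(S_\Theta)=\psi_\Omega(S_\Theta)>1$. A square matrix-valued holomorphic function $F$ with $\sup_\Omega\|F\|\le1$ attains this value if and only if $F=U(f\oplus G)V$, where $U,V$ are constant unitary matrices and $G$ is a contractive holomorphic function (absent in the scalar case).
\end{enumerate}
\end{theorem}

To prove this, we first isolate the first-order condition. Call $(f,x,\mu)$ a \emph{critical triple} if $f\in\B$, the vector $x$ is adapted to $f$, and $\mu$ is a probability measure on $\partial\Omega$ such that
\begin{equation}\label{E:crit}
\R(gx^2)=\lambda\int_{\partial\Omega}g\bar f\,d\mu\qquad\text{for all }g\in\A(\Omega),
\end{equation}
where $\lambda=\|f(S_\Theta)\|$. Note that $\lambda>0$, because $f$ has fewer than $n$ zeros.

\begin{lemma}\label{L:crit}
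Assume {\rm(H)}. Let $f\in H_1^\infty(\Omega)$ with $\lambda=\|f(S_\Theta)\|>0$, and let $x$ be adapted to $f$. If $\Re\,\R(gx^2)\le\lambda$ for all $g\in H_1^\infty(\Omega)$, then $(f,x,\mu)$ is a critical triple for some $\mu$.
\end{lemma}

\begin{proof}
Rotating $g$ gives $|\R(gx^2)|\le\lambda$ on $H_1^\infty(\Omega)$. Write $f\equiv cb$ as in (P3). Then $\lambda=c\,\R(bx^2)\le c\lambda$, so $c=1$ and $f=b\in\B$. The functional $g\mapsto\R(gx^2)$ has norm $\lambda$ on $\A(\Omega)\subset C(\partial\Omega)$. By the Hahn--Banach theorem, it is represented by a measure $\nu$ of total variation $\lambda$. Since $|f|=1$ on $\partial\Omega$ and $\int f\,d\nu=\lambda$, the measure $\mu=\lambda^{-1}f\nu$ is a probability measure, and it satisfies \eqref{E:crit}.
\end{proof}

The next proposition is the main step. For $\vv\in K_\Theta^\ell$, the conjugation $\tilde\vv$ is taken componentwise.

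\begin{proposition}\label{P:main}
Assume {\rm(H)}, and let $(f,x,\mu)$ be a critical triple with $\lambda=\|f(S_\Theta)\|$.
\begin{enumerate}
\item[(i)] We have $\langle g(S_\Theta)x,x\rangle=\int g\,d\mu$ for $g\in\A(\Omega)$. The image of $\mu$ under $\phi$ is $\rho\,dm$, where $\rho$ is real-analytic with finitely many zeros.
\item[(ii)] The identity \eqref{E:sweep} holds, and $x$ has no zeros in $\overline\D$.
\item[(iii)] For $v\in K_\Theta$ we have $\int|v/x|^2\,d\mu\le\|v\|^2$, with equality only if $v\in\C x$.
\item[(iv)] If $F$ is an $\ell\times\ell$ holomorphic function with $\sup_\Omega\|F\|\le1$, and $\vv,\ww\in K_\Theta^\ell$ are unit vectors, then $|\langle F(S_\Theta)\vv,\tilde\ww\rangle|\le\lambda$. If equality holds, then all components of $\vv$ and $\ww$ lie in $\C x$.
\end{enumerate}
In particular, $f$ is extremal and $\psi_\Omega^{\cb}(S_\Theta)=\psi_\Omega(S_\Theta)=\lambda$.
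\end{proposition}

\begin{proof}
(i) Applying \eqref{E:crit} to $gf$, we find
\[
\lambda\int g\,d\mu=\R(fgx^2)=\langle g(S_\Theta)x,f(S_\Theta)^*\tilde x\rangle=\lambda\langle g(S_\Theta)x,x\rangle .
\]
The choice $g=\phi^k$ shows that the Fourier coefficients of the image measure decay geometrically, because $\phi(S_\Theta)$ has spectral radius less than one. So this measure has a real-analytic density $\rho$, with integral one. The form of $\rho$ was already noted in \cite[Theorem~4.6]{BGGRSW}.

It follows that $\mu$ charges every nonempty open subset of $\partial\Omega$. Since $\Omega\ne\D$, the set $\partial\Omega\cap\D$ is such a subset. Thus
\begin{equation}\label{E:inside}
\mu(\D)>0 .
\end{equation}

(ii) By (i), for $k\ge0$,
\[
\int z^k\,d\mu=\langle S_\Theta^kx,x\rangle=\int_\T\zeta^k|x|^2\,dm .
\]
Taking conjugates and uniform limits gives \eqref{E:sweep}. If $u\ge0$, then Harnack's inequality gives $\hat u(z)\ge\frac12(1-|z|)\int u\,dm$ on $\overline\D$. Hence \eqref{E:sweep} and \eqref{E:inside} yield
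\[
|x|^2\ge\frac12\int(1-|z|)\,d\mu(z)>0\qquad\text{on }\T .
\]
An adapted vector has no zeros in $\D$, so (ii) follows.

(iii) By (ii), $h=v/x$ is holomorphic near $\overline\D$. Let $u=|h|^2$ on $\T$. Then $|h|^2\le\hat u$ on $\overline\D$, and the inequality is strict throughout $\D$ unless $h$ is constant. Therefore
\[
\int|h|^2\,d\mu\le\int\hat u\,d\mu=\int_\T|h|^2|x|^2\,dm=\|v\|^2 .
\]
By \eqref{E:inside}, equality forces $h$ to be constant.

(iv) Each $g\in H^\infty(\Omega)$ has boundary values $\mu$-almost everywhere, given by the radial limits of $g\circ\phi^{-1}$. Applying \eqref{E:crit} to $g\circ\phi^{-1}(r\phi)$ and letting $r\to1$ extends \eqref{E:crit} to $H^\infty(\Omega)$. Take $g=(\ww/x)^TF\,(\vv/x)$. By \eqref{E:pair},
\begin{equation}\label{E:master}
\langle F(S_\Theta)\vv,\tilde\ww\rangle=\R(gx^2)
=\lambda\int_{\partial\Omega}\bar f\,\Bigl(\frac{\ww}{x}\Bigr)^{T}F\,\Bigl(\frac{\vv}{x}\Bigr)\,d\mu .
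\end{equation}
The modulus of the right side is at most $\lambda\|\vv/x\|_{L^2(\mu)}\|\ww/x\|_{L^2(\mu)}$. Now apply (iii) to each component.

Finally, (iv) gives $\psi_\Omega^{\cb}(S_\Theta)\le\lambda\le\psi_\Omega(S_\Theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:unique}]
Let $x_0$ be adapted to $f$, and put $\lambda=\psi_\Omega(S_\Theta)\ge1$. For $g\in H_1^\infty(\Omega)$ we have $|\R(gx_0^2)|\le\|g(S_\Theta)\|\le\lambda$. So Lemma~\ref{L:crit} provides a critical triple $(f,x_0,\mu)$. By Proposition~\ref{P:main}(iv), every extremal vector, of any extremal function, is a multiple of $x_0$. We may therefore assume $x=x_0$. Then (b) and the equality in (c) follow from the proposition. (The representing measure is unique because real parts of functions in $\A(\Omega)$ are dense in $C(\partial\Omega,\mathbb R)$.) If $\lambda$ were $1$, the constant function $1$ would be extremal and every nonzero vector would be an extremal vector. This is impossible for $n\ge2$.

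Now let $\sup_\Omega\|F\|\le1$ and $\|F(S_\Theta)\|=\lambda$. Choose unit vectors with $\langle F(S_\Theta)\vv,\tilde\ww\rangle=\lambda$. By Proposition~\ref{P:main}(iv), $\vv=xa$ and $\ww=xb$ with unit vectors $a,b\in\C^\ell$. Then \eqref{E:master} becomes $\int\bar f\,b^TFa\,d\mu=1$, so $b^TFa=f$ holds $\mu$-almost everywhere. Since $\|F\|\le1=|f|$ on the boundary, it follows that $Fa=f\bar b$ and $b^TF=fa^*$ there. As $\rho>0$ almost everywhere, these identities hold in $\Omega$. Completing $a$ and $\bar b$ to orthonormal bases gives the form of $F$ in (c). The converse is clear, and the case $\ell=1$ finishes the proof of (a).
\end{proof}

\subsection{Sufficient Conditions and Local Maxima}

Let $f\in\B$, put $\lambda=\|f(S_\Theta)\|$, and let $x$ be a unit vector with $\|f(S_\Theta)x\|=\lambda$. The two necessary conditions of \cite{BGGRSW} are the following.
\begin{itemize}
\item[(O)] Whenever $f=f_1f_2$ with $f_1,f_2\in\B$, we have
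\[
\lambda^2\langle f_1(S_\Theta)x,x\rangle=\langle f(S_\Theta)x,f_2(S_\Theta)x\rangle .
\]
\item[(M)] There is a probability measure $\mu$ on $\partial\Omega$ with $\langle g(S_\Theta)x,x\rangle=\int g\,d\mu$ for all $g\in\A(\Omega)$.
\end{itemize}

\begin{theorem}\label{T:char}
Assume {\rm(H)}. For $f\in\B$, the following are equivalent:
\begin{enumerate}
\item[(a)] $f$ is extremal for $(S_\Theta,\Omega)$;
\item[(b)] $f$ is a local maximum of $g\mapsto\|g(S_\Theta)\|$ on $\B$, for the topology of locally uniform convergence;
\item[(c)] {\rm(O)} and {\rm(M)} hold for every unit vector $x$ at which $f(S_\Theta)$ attains its norm.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). That (a) implies (c) is \cite[Theorems~4.1 and~4.5]{BGGRSW}, applied to the pair $(\phi(S_\Theta),\D)$. For the converses, let $x$ be adapted to $f$. By Proposition~\ref{P:main}, it suffices to complete $f,x$ to a critical triple.

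Assume (b). Fix $g\in H_1^\infty(\Omega)$, let $f_t=(1-t)f+tg$ for $0<t<1$, and write $f_t\equiv c_tb_t$ as in (P3). Any subsequential limit of $c_tb_t$ as $t\to0$ lies in $H_1^\infty(\Omega)$ and is congruent to $f$, so it equals $f$. Since $\sup_\Omega|f|=1$, it follows that $c_t\to1$ and $b_t\to f$. Hence, for small $t$,
\[
(1-t)\lambda+t\,\Re\,\R(gx^2)=\Re\,\R(f_tx^2)\le\|f_t(S_\Theta)\|\le\|b_t(S_\Theta)\|\le\lambda .
\]
Thus $\Re\,\R(gx^2)\le\lambda$, and Lemma~\ref{L:crit} applies.

Assume (c), and take $\mu$ from (M). We verify \eqref{E:crit}. If $g=fh$ with $h\in\A(\Omega)$, then
\[
\R(gx^2)=\langle h(S_\Theta)x,f(S_\Theta)^*\tilde x\rangle=\lambda\int h\,d\mu=\lambda\int g\bar f\,d\mu .
\]
If $f=f_1f_2$ with $f_1,f_2\in\B$, then (O) and (M) give $\lambda^2\int f_1\,d\mu=\lambda\langle\tilde x,f_2(S_\Theta)x\rangle$. Taking conjugates, we obtain
\[
\R(f_2x^2)=\lambda\int\bar f_1\,d\mu=\lambda\int f_2\bar f\,d\mu .
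\]
If $f$ is constant, the first case covers all $g$. Otherwise write $f=b_1\cdots b_J$ with factors of degree one. Any $g\in\A(\Omega)$ can be written as a constant plus $b_1g_1$ with $g_1\in\A(\Omega)$. Repeating this step shows that $\A(\Omega)$ is spanned by $f\A(\Omega)$ and the divisors $1,\ b_1,\ b_1b_2,\ \dots,\ b_1\cdots b_{J-1}$. So \eqref{E:crit} holds for all $g$.
\end{proof}

\begin{remark}
The word ``every'' in (c) is needed. For $\Theta=z^3$ and $\Omega=r\D$ with $r<1$, the function $z/r$ satisfies (O) and (M) with $x=1$, but $(z/r)^2$ gives a larger norm. The proof shows that it is enough to test one adapted vector.
\end{remark}

The numerical searches in \cite{BGGRSW} carry no guarantee of reaching a global maximum. For compressed shifts, the following method does. Each step consists of a singular vector computation and the maximization of a linear functional over a convex set.

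\begin{theorem}\label{T:iter}
Assume {\rm(H)}. Start from any $f_0\in H_1^\infty(\Omega)$ with $f_0(S_\Theta)\ne0$. Given $f_k$, choose $x_k$ adapted to $f_k$, and let $f_{k+1}$ maximize $\Re\,\R(gx_k^2)$ over $g\in H_1^\infty(\Omega)$. Then $\|f_k(S_\Theta)\|$ increases to $\psi_\Omega(S_\Theta)$, and every subsequential limit of $(f_k)$ is extremal.
\end{theorem}

\begin{proof}
Put $\lambda_k=\|f_k(S_\Theta)\|$. Then
\[
\lambda_k=\R(f_kx_k^2)\le\max_g\Re\,\R(gx_k^2)\le\lambda_{k+1},
\]
so $\lambda_k$ increases to some $\lambda>0$. Let $f_k\to f$ along a subsequence. Passing to a further subsequence, we may assume $x_k\to x$ in $K_\Theta$. By Hurwitz's theorem, $x$ has no zeros in $\D$. Also $\|f(S_\Theta)\|=\lambda$ and $f(S_\Theta)x=\lambda\tilde x$, so $x$ is adapted to $f$. The displayed inequality gives $\Re\,\R(gx^2)\le\lambda$ on $H_1^\infty(\Omega)$. Now use Lemma~\ref{L:crit} and Proposition~\ref{P:main}.
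\end{proof}

\subsection{Numerical Ranges}

We now specialize to the domain in Crouzeix's inequality.

\begin{corollary}\label{C:W}
Let $A$ be an $n\times n$ matrix, $n\ge2$, of one of the following types:
\begin{enumerate}
\item[(a)] $\|A\|\le1$, $\sigma(A)\subset\D$, and $I-A^*A$ has rank one;
\item[(b)] $(A-A^*)/2i$ is positive semidefinite of rank one, and $A$ has no real eigenvalue.
\end{enumerate}
Then $\Omega=W(A)^\circ$ contains $\sigma(A)$, the extremal function for $(A,\Omega)$ is unique up to a unimodular factor, and $\psi_\Omega^{\cb}(A)=\psi_\Omega(A)$. Theorem~\ref{T:char} holds with $A$ in place of $S_\Theta$.
\end{corollary}

\begin{proof}
In case (a), $A$ is unitarily equivalent to some $S_\Theta$. It has no proper reducing subspace, since each summand would contribute at least one to the defect. An eigenvalue on $\partial W(A)$ has a reducing eigenspace \cite[Theorem~1.6.6]{HJ}, so $\sigma(A)\subset\Omega$. Since $A$ has no unimodular eigenvalue, $W(A)$ is a compact convex subset of $\D$. Thus (H) holds.

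In case (b), let $\gamma(z)=(z-i)/(z+i)$. Then
\[
I-\gamma(A)^*\gamma(A)=4\bigl((A+iI)^{-1}\bigr)^*\,\frac{A-A^*}{2i}\,(A+iI)^{-1},
\]
so $\gamma(A)$ is of type (a). Hence $A$ has no proper reducing subspace, and $\sigma(A)\subset\Omega$ as before. The set $\Omega$ is a bounded convex domain in the upper half-plane, so the pair $(\gamma(A),\gamma(\Omega))$ satisfies (H). All the conclusions are preserved by composition with $\gamma$.
\end{proof}

Uniqueness also gives information about the degree. For $k=n$, the matrices in the next result are the Jordan blocks and perturbed Jordan blocks studied in \cite{Li,CG}.

\begin{corollary}\label{C:sym}
Assume {\rm(H)}, and let $\omega=e^{2\pi i/k}$ with $k\ge2$. Suppose that $\Theta(\omega z)=\Theta(z)$ and that $0\in\Omega=\omega\Omega$. (The condition on $\Omega$ is automatic if $\Omega=W(S_\Theta)^\circ$.) Then the number of zeros of the extremal function $f$ is congruent to $-1$ modulo $k$. If $k=n$ and $\phi(0)=0$, then $f$ is a unimodular multiple of $\phi^{n-1}$.
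\end{corollary}

\begin{proof}
Note that $k$ divides $n$. Rotation by $\omega$ is a unitary operator on $K_\Theta$ that conjugates $S_\Theta$ to $\omega S_\Theta$. This gives the statement in parentheses, and shows that $f(\omega z)$ is extremal. Hence $f(\omega z)=\gamma f(z)$ for some $\gamma\in\T$.

Let $x$ be adapted to $f$. Since $x$ has no zeros in $\overline\D$, the function $C=\tilde x/x$ is a Blaschke product of degree exactly $n-1$, and $f\equiv\psi_\Omega(S_\Theta)\,C$. By (P2), $C(\omega z)=\gamma C(z)$. The nonzero zeros of $C$ therefore fall into orbits of size $k$, so the order of $C$ at $0$ is $-1$ modulo $k$. Thus $\gamma=\omega^{-1}$. It follows that the order of $f$ at $0$ is also $-1$ modulo $k$, and the other zeros of $f$ fall into orbits of size $k$. If $k=n$, all zeros of $f$ must be at the origin, since there are at most $n-1$ of them.
\end{proof}

\begin{example}\label{E:two}
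These results do not extend to defect two. For $0<s<1$, consider Li's matrix \cite{Li}
\[
A=\begin{pmatrix}0&1&0\\0&0&s\\0&0&0\end{pmatrix}.
\]
It is a contraction of defect two, and $W(A)^\circ=r\D$ with $r=\frac12\sqrt{1+s^2}$. For $s=1/\sqrt3$, both $z/r$ and $(z/r)^2$ are extremal \cite{Li}. Now let $s>1/\sqrt3$, so that $s>r$. The matrix $A/r$ attains its norm $1/r$ only at multiples of $e_2$, and $\langle g(A)e_2,e_2\rangle=g(0)$. So $z/r$ satisfies (O), and it satisfies (M) with normalized arc length. It is not extremal, because $\|(A/r)^2\|=s/r^2>1/r$.
\end{example}

\section{Similarities and Condition Numbers}\label{sec:sim}

\subsection{An Optimal Similarity}

By Theorem~\ref{T:unique} and Paulsen's theorem, some similarity with condition number $\psi_\Omega(S_\Theta)$ makes $\phi(S_\Theta)$ a contraction. We can write one down. Let $(f,x,\mu)$ be a critical triple, let $\rho$ be as in Proposition~\ref{P:main}, and let $o\in H^\infty(\D)$ be an outer function with $|o|^2=\rho$ on $\T$.

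\begin{theorem}\label{T:sim}
Assume {\rm(H)}, and define $X:K_\Theta\to K_{\Theta_\Omega}$ by
\[
Xv=P_{\Theta_\Omega}\bigl(o\cdot\bigl((v/x)\circ\phi^{-1}\bigr)\bigr).
\]
Then $X$ is invertible, $X\phi(S_\Theta)X^{-1}=S_{\Theta_\Omega}$, and $\kappa(X)=\psi_\Omega(S_\Theta)$. No similarity that makes $\phi(S_\Theta)$ a contraction has a smaller condition number.
\end{theorem}

\begin{proof}
Put $\lambda=\psi_\Omega(S_\Theta)$. The vector $Xv$ is the element of $K_{\Theta_\Omega}$ that is congruent to $o\cdot((v/x)\circ\phi^{-1})$ modulo $\Theta_\Omega$. Since $\phi(S_\Theta)v\equiv\phi v$, this gives $X\phi(S_\Theta)=S_{\Theta_\Omega}X$. By Proposition~\ref{P:main}(iii), $\|Xv\|\le\|v/x\|_{L^2(\mu)}\le\|v\|$.

For $u\in H^2$, let $g_u=(u/o)\circ\phi$. If $u/o$ is a polynomial and $w\in K_\Theta$, then \eqref{E:crit} and Proposition~\ref{P:main}(iii) give
\[
|\R(g_uxw)|=\lambda\Bigl|\int g_u\,\frac wx\,\bar f\,d\mu\Bigr|\le\lambda\|u\|\|w\| .
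\]
Such $u$ are dense in $H^2$ by Beurling's theorem, and $u\mapsto\R(g_uxw)$ is continuous on $H^2$. So $|\R(g_uxw)|\le\lambda\|u\|\|w\|$ for all $u\in H^2$. Take $u=Xv$ and $w=\tilde v$. Then $g_ux\equiv v$, and we obtain $\|v\|^2\le\lambda\|Xv\|\|v\|$. Both spaces have dimension $n$, so $X$ is invertible and $\kappa(X)\le\lambda$. Conversely, von Neumann's inequality shows that any similarity making $\phi(S_\Theta)$ a contraction has condition number at least $\lambda$.
\end{proof}

\subsection{Eigenvector Matrices}

For a diagonalizable matrix $A$, let $\eta(A)$ be the infimum of the condition numbers of its eigenvector matrices. The next result is the analogue of Theorem~\ref{T:sim} in which $\Omega$ is replaced by the spectrum. It is close to classical material. The duality formula for the constant of interpolation goes back to Carleson (see \cite{Gar,NOS}), and its connection with complex symmetry is developed in \cite{GP08}. The equality of $\eta(S_\Theta)$ with this constant can also be deduced from Paulsen's theorem and P.~Beurling's theorem on linear interpolation \cite[Theorem~VII.2.1]{Gar}. We give a direct proof.

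\begin{theorem}\label{T:eta}
Let $\Theta$ be a finite Blaschke product with distinct zeros $z_1,\dots,z_n$, and let
\[
\Gamma=\Bigl[\frac{|\Theta'(z_j)\Theta'(z_k)|^{-1/2}}{1-z_j\bar z_k}\Bigr]_{j,k=1}^n .
\]
Then $\eta(S_\Theta)=\max\{\|g(S_\Theta)\|:|g(z_j)|\le1\text{ for all }j\}=\|\Gamma\|$.
\end{theorem}

\begin{proof}
Define $Y:K_\Theta\to\C^n$ by $Yv=\bigl(|\Theta'(z_j)|^{-1/2}v(z_j)\bigr)_j$. Then $YY^*=\Gamma$, and $YS_\Theta Y^{-1}$ is diagonal. By \eqref{E:pair},
\[
\|v\|^2=\R(v\tilde v)=\sum_j\frac{v(z_j)\tilde v(z_j)}{\Theta'(z_j)}\le\|Yv\|\|Y\tilde v\|\le\|Yv\|\|Y\|\|v\| .
\]
So $\|Y^{-1}\|\le\|Y\|$ and $\eta(S_\Theta)\le\|Y\|^2=\|\Gamma\|$. Next choose a unit vector $v$ with $\|Yv\|=\|Y\|$, and unimodular values $g(z_j)$ with $g(z_j)v(z_j)^2/\Theta'(z_j)\ge0$. Then $\|g(S_\Theta)\|\ge\R(gv^2)=\|\Gamma\|$. Finally, $\|g(S_\Theta)\|\le\eta(S_\Theta)\max_j|g(z_j)|$ for every $g$.
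\end{proof}

\section{General Contractions}\label{sec:gen}

In this section we use the standard model of a contraction \cite{SFBK}. If $T^{*k}\to0$ strongly and $\operatorname{rank}(I-TT^*)\le d$, then the underlying space $\mathcal H$ can be identified with a backward shift invariant subspace of $H^2(\C^d)$. With $P$ the orthogonal projection onto $\mathcal H$, we then have
\begin{equation}\label{E:model}
p(T)Pu=P(pu)\qquad\text{for all }p\in\C[z],\ u\in H^2(\C^d).
\end{equation}

\subsection{The Defect Bounds the Size of the Test Functions}

For a nonempty set $E\subset\overline\D$ and an operator $T$, let $\psi^{(\ell)}_E(T)\in[1,\infty]$ be the supremum of $\|Q(T)\|$ over all $\ell\times\ell$ matrix polynomials $Q$ with $\sup_E\|Q\|\le1$. Put $\psi_E=\psi_E^{(1)}$ and $\psi^{\cb}_E=\sup_\ell\psi_E^{(\ell)}$. For a matrix with spectrum in a Jordan domain $E$, this agrees with the earlier notation, by dilation in the conformal variable and Mergelyan's theorem. For an $N\times N$ matrix, Smith's lemma \cite{Smi} says that $\ell=N$ suffices. We show that the dimension can be replaced by the defect.

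\begin{theorem}\label{T:defect}
Let $T$ be a contraction on a nonzero Hilbert space such that $T^k\to0$ and $T^{*k}\to0$ strongly. Suppose that $I-T^*T$ and $I-TT^*$ have rank at most $d<\infty$. Then, for every nonempty $E\subset\overline\D$,
\[
\psi_E^{\cb}(T)=\psi_E^{(d)}(T)\le d\,\psi_E(T).
\]
In particular, $\psi_E^{\cb}(S_\Theta)=\psi_E(S_\Theta)$ for every nonconstant inner function $\Theta$.
\end{theorem}

The proof uses the following factorization of vectors.

\begin{lemma}\label{L:factor}
Let $T$ be a contraction on $\mathcal H$ with $T^{*k}\to0$ strongly and $\operatorname{rank}(I-TT^*)\le d$. For each $\xi\in\mathcal H^\ell$ there are a vector $\xi'\in\mathcal H^d$ with $\|\xi'\|\le\|\xi\|$ and $\ell\times d$ matrix polynomials $U_N$, contractive on $\overline\D$, such that $U_N(T)\xi'\to\xi$.
\end{lemma}

\begin{proof}
In the model, $\xi$ is an $\ell\times d$ matrix of $H^2$ functions whose rows lie in $\mathcal H$. Its $d$ columns generate a shift invariant subspace $\mathcal M$ of $H^2(\C^\ell)$. Their projections span $\mathcal M\ominus z\mathcal M$, so this space has dimension $r\le d$. By the Beurling--Lax theorem, $\mathcal M=UH^2(\C^r)$ for an $\ell\times r$ inner function $U$. Hence $\xi=U\Xi$, where $\Xi$ is an $r\times d$ matrix of $H^2$ functions with $\|\Xi\|=\|\xi\|$. Adjoining zero columns to $U$ and zero rows to $\Xi$, we may take $r=d$, with $U$ contractive.

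Let $\xi'=P\Xi$, where $P$ acts on each row, and let $U_N$ be the Fej\'er means of $U$. These are contractive and converge to $U$ almost everywhere on $\T$. By \eqref{E:model} and dominated convergence, $U_N(T)\xi'=P(U_N\Xi)\to P(U\Xi)=\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:defect}]
Let $Q$ be an $\ell\times\ell$ matrix polynomial with $\sup_E\|Q\|\le1$, and let $\xi,\chi\in\mathcal H^\ell$ be unit vectors. Apply Lemma~\ref{L:factor} to $(T,\xi)$ and to $(T^*,\chi)$. This gives $U_N(T)\xi'\to\xi$ and $V_N(T^*)\chi'\to\chi$. Put
\[
Q_N(z)=V_N(\bar z)^*\,Q(z)\,U_N(z).
\]
This is a $d\times d$ matrix polynomial, and it is contractive on $E$ because $E\subset\overline\D$. Therefore
\[
|\langle Q(T)\xi,\chi\rangle|=\lim_{N\to\infty}|\langle Q_N(T)\xi',\chi'\rangle|\le\psi_E^{(d)}(T).
\]
The inequality $\psi^{(d)}_E\le d\,\psi_E$ follows by estimating a $d\times d$ operator matrix by $d$ times its largest entry. Finally, $S_\Theta$ satisfies the hypotheses with $d=1$ \cite{SFBK}.
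\end{proof}

\begin{remark}
Some bound on the defect is necessary. Let $T_0$ be Pisier's operator \cite{Pis}, which is polynomially bounded but not similar to a contraction. For small $r>0$, the strict contraction $rT_0$ has $\psi_E<\infty=\psi_E^{\cb}$ with $E=r\overline\D$. Rescaling the $3\times3$ example of \cite{CGH} to have norm one shows in the same way that scalar polynomials do not suffice when $d=2$.
\end{remark}

\begin{question}
For $d\ge3$, can the size $d$ in Theorem~\ref{T:defect} be reduced? What is the optimal growth in $d$ of the ratio $\psi_E^{\cb}(T)/\psi_E(T)$?
\end{question}

\subsection{Compressions of the Shift as the Worst Case}

It is classical that $\|g(T)\|\le\|g(S_\Theta)\|$ for every contraction $T$ with $\Theta(T)=0$; see, for example, \cite{Nik}. Proposition~\ref{P:main} lets us bound the complete constant of $T$ by the scalar constant of $S_\Theta$, and identify the case of equality.

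\begin{theorem}\label{T:worst}
Assume {\rm(H)}, and let $T$ be a matrix with $\|T\|\le1$ and $\Theta(T)=0$. Then $\psi_\Omega^{\cb}(T)\le\psi_\Omega(S_\Theta)$. Equality holds if and only if $T$ has an orthogonal direct summand unitarily equivalent to $S_\Theta$.
\end{theorem}

\begin{proof}
The spectrum of $T$ consists of zeros of $\Theta$, so the model applies. By \eqref{E:model}, the condition $\Theta(T)=0$ says that $\mathcal H\perp\Theta H^2(\C^d)$. Thus $\mathcal H$ is a subspace of $K_\Theta\otimes\C^d$ that is invariant under $S_\Theta^*\otimes I$. For matrix-valued $F$, the operator $F(T)$ is then a compression of $(F\otimes I_d)(S_\Theta)$. The inequality follows from Theorem~\ref{T:unique}, and equality clearly holds if $S_\Theta$ is a summand of $T$.

Suppose that equality holds. By Theorem~\ref{T:defect} and a normal families argument, $\psi_\Omega^{\cb}(T)$ is attained by some $d\times d$ function $F$. So there are unit vectors $\xi,\chi\in\mathcal H^d\subset K_\Theta^{d^2}$ with
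\[
\langle(F\otimes I_d)(S_\Theta)\xi,\chi\rangle=\psi_\Omega(S_\Theta).
\]
By Proposition~\ref{P:main}(iv), all scalar components of $\tilde\chi$ are multiples of the extremal vector $x$. Hence $\mathcal H$ contains $\tilde x\otimes e$ for some nonzero $e\in\C^d$. Since $x$ does not vanish at the zeros of $\Theta$, the vectors $S_\Theta^kx$ span $K_\Theta$. By \eqref{E:pair}, their conjugates are the vectors $S_\Theta^{*k}\tilde x$, so these span $K_\Theta$ as well. Therefore $K_\Theta\otimes e\subset\mathcal H$. This subspace reduces $S_\Theta\otimes I$, hence also $T$, and $T$ acts on it as $S_\Theta$.
\end{proof}

\end{document}
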